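# Asymptotic normality and bootstrap at most points after data-driven tuning in doubly functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study kernel regression from an i.i.d. sample, with a covariate in a semi-metric space and a response in a Hilbert space. The bandwidth, kernel and semi-metric may be selected from the sample by any rule, among $J_n$ kernel and semi-metric pairs, each with an interval of bandwidths. Evaluation points are weighted by a probability measure $\nu$, and $q_n$ bounds the $\nu$-mass of the points that one observation can influence. We assume that the windows have vanishing probability and growing effective sample size, and that the response is locally tight and uniformly square integrable. If $q_n(\log J_n+\log\log n)\to0$, the estimator, centred at the smoothed regression, is asymptotically Gaussian outside a set of points of vanishing $\nu$-measure. For nondegenerate responses, wild bootstrap balls have asymptotically nominal coverage there. If this quantity tends to $\kappa>0$ and the local covariances converge, every limit law at a random point has relative entropy at most $\kappa$ with respect to the usual limit. In an explicit model every such law occurs along a subsequence. Under further smoothness and bandwidth conditions, the results apply to the regression operator itself.

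*Key words and phrases:* Asymptotic normality, cross-validation, functional data, functional response, kernel estimator, relative entropy, wild bootstrap.

## 1. Introduction

Consider the regression model
$$\mathcal Y=r(\mathcal X)+\varepsilon,\qquad E(\varepsilon\mid\mathcal X)=0,\tag{1.1}$$
in which both variables may be curves. The kernel estimator of $r$ averages the responses whose covariates lie near a given point $\chi$. It depends on a bandwidth and on a semi-metric, and both strongly affect its performance (Ferraty and Vieu, 2006).

For scalar responses, asymptotic normality was obtained by Masry (2005) and Ferraty *et al.* (2007). Ferraty, Van Keilegom and Vieu (2010), hereafter FVV, proved it for Hilbert-valued responses and justified a componentwise bootstrap. Krebs (2019) treated ergodic data and validated the bootstrap in the whole Hilbert space. Chowdhury and Chaudhuri (2020) obtained a Gaussian limit for the stochastic part of the error without regularity of the small ball probability.

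These theorems fix the bandwidth and the semi-metric in advance. In applications, including the simulations of FVV, the sample is used to choose them. The theory of such choices covers optimality of cross-validation (Rachdi and Vieu, 2007) and consistency uniformly in the bandwidth (Kara-Zaitri *et al.*, 2017). In finite dimension, limit laws are known for selectors satisfying $\hat h/h_n\to1$ in probability for some deterministic $h_n$ (Boente and Fraiman, 1995; Li and Li, 2010). For a Brownian covariate this property is not sufficient (Remark 2). For a real covariate, Armstrong and Kolesár (2018) allow any selector at one point, at the price of larger critical values.

We show that, under an explicit condition on the candidates, the usual Gaussian approximation and critical values remain valid at most points for *every* selection rule. The rule need not converge, and the sample is not split. We also bound the distortion when the condition fails, and show that the bound is attained. To our knowledge these results are new even for a real response. With a single point and a deterministic bandwidth, the theorem reduces to a central limit theorem of the FVV type.

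The reason is that one choice must serve all evaluation points, while each observation influences few of them. We quantify this by a variant, for randomly located observations, of the inequalities of Shearer (Chung *et al.*, 1986) and Finner (1992); see also Gavinsky *et al.* (2015). Bounding selection effects by entropy is an idea of Russo and Zou (2016). Assessing coverage on average, or at most points, goes back at least to Nychka (1988); see also Hall and Horowitz (2013).

Sections 2 and 3 give the notation and the estimator. Section 4 contains the main theorem and Section 5 its bootstrap counterpart. Section 6 discusses examples and the bias, Section 7 shows sharpness, and Section 8 concludes. The proofs are in the Appendix.

## 2. The functional background

The covariate $\mathcal X$ has law $\mu$ on a measurable space $\mathcal E$. The response takes values in a separable Hilbert space $\mathcal H$, and $E\|\mathcal Y\|^2<\infty$. Semi-metrics on $\mathcal E$ are assumed jointly measurable, and $F_\chi(t)=P(d(\mathcal X,\chi)\le t)$ is the small ball probability of a semi-metric $d$.

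We fix a probability measure $\nu$ on $\mathcal E$ describing where $r$ is to be estimated. The main cases are a point mass and $\nu=\mu$, which corresponds to a new curve from the same population.

Covariance operators carry the trace norm $\|\cdot\|_1$, and $N(0,\Gamma)$ is the centred Gaussian law on $\mathcal H$ with covariance $\Gamma$. For laws on a separable metric space, put
$$\rho(P,Q)=\sup\Big\{\int g\,dP-\int g\,dQ:\ |g|\le1,\ g\text{ is 1-Lipschitz}\Big\}.$$
This distance metrizes weak convergence. We write $\mathrm{KL}(Q\,\|\,P)$ for relative entropy, and $\mathrm{kl}(p,p')$ for its value between Bernoulli laws with means $p$ and $p'$.

## 3. Construction of the estimator

Let $\mathcal S=\{(\mathcal X_i,\mathcal Y_i):i\le n\}$ be an i.i.d. sample. For each $n$ we are given a deterministic list, indexed by $j=1,\dots,J_n$, of semi-metrics $d_j$, kernels $K_j$ and bandwidth intervals $[a_{nj},b_{nj}]\subset(0,\infty)$. Each $K_j:[0,\infty)\to[0,1]$ is nonincreasing, left-continuous and zero on $(1,\infty)$. We allow $K_j(1)=0$.

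Let $\Theta_n$ be the set of pairs $\theta=(j,h)$ with $h\in[a_{nj},b_{nj}]$. A *selection rule* is any measurable function $\hat\theta=\hat\theta_n(\mathcal S)$ with values in $\Theta_n$. It does not depend on the evaluation point.

Put $k_\theta=K_j(d_j(\mathcal X,\chi)/h)$ and $k_{\theta i}=K_j(d_j(\mathcal X_i,\chi)/h)$. The estimator and its effective sample size are
$$\hat r_\theta(\chi)=\frac{\sum_i k_{\theta i}\mathcal Y_i}{\sum_i k_{\theta i}},\qquad \hat n_\theta(\chi)=\frac{(\sum_i k_{\theta i})^2}{\sum_i k_{\theta i}^2}.$$
With $u_\theta(\chi)=Ek_\theta$ and $v_\theta(\chi)=Ek_\theta^2$, define
$$r_\theta(\chi)=\frac{E[k_\theta\mathcal Y]}{u_\theta},\qquad n_\theta(\chi)=\frac{nu_\theta^2}{v_\theta},\qquad \Gamma_\theta(\chi)=\frac{E[k_\theta^2(\mathcal Y-r_\theta)\otimes(\mathcal Y-r_\theta)]}{v_\theta}.$$
Ratios with a zero denominator are set to zero. We call $r_\theta$ the smoothed regression, and we study
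$$T_\theta(\chi)=\hat n_\theta(\chi)^{1/2}\{\hat r_\theta(\chi)-r_\theta(\chi)\}.$$
The argument $\chi$ is often omitted. When $J_n=1$ we also omit $j$ and write $h$ for $\theta$.

## 4. Asymptotic normality of $\hat r_{\hat\theta}(\chi)$

We use the following conditions.

**(A1)** There are measurable sets $G_{nj}\subset\mathcal E$ with $\min_j\nu(G_{nj})\to1$ such that
$$\min_j\inf_{\chi\in G_{nj}}nv_{(j,a_{nj})}(\chi)\to\infty,\qquad p_n:=\max_j\sup_{\chi\in G_{nj}}P(d_j(\mathcal X,\chi)\le b_{nj})\to0 .$$

**(A2)** For $\nu$-almost every $\chi$ there is an $n_0$ with the following property. The conditional laws of $\mathcal Y$ given $d_j(\mathcal X,\chi)\le t$, for $n\ge n_0$, $j\le J_n$ and $t\le b_{nj}$, form a tight family under which $\|\mathcal Y\|^2$ is uniformly integrable. Conditioning events of probability zero are ignored.

Condition (A2) is automatic when $\mathcal Y$ takes values in a compact set. For one fixed semi-metric with $b_n\to0$, it holds if the conditional law converges weakly, together with its second moment, as $t\to0$.

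The cost of selection depends on two quantities:
$$q_n=\max_j\sup_{x\in\mathcal E}\nu\{\chi\in G_{nj}:d_j(x,\chi)\le b_{nj}\},$$
$$\Lambda_n=\max_j\{\lambda_j(b_{nj})-\lambda_j(a_{nj})\},\qquad \lambda_j(h)=\int\log\{1+n^2u_{(j,h)}v_{(j,h)}\}\,d\nu .$$
The first measures the reach of one observation. The second measures the length of the bandwidth intervals, and always satisfies $\Lambda_n\le\log(1+n^2)$. Set
$$\kappa_n=q_n\log\{J_n(1+\Lambda_n)\}.$$

**(A3)** $\kappa:=\limsup\kappa_n$ is finite. If $\kappa>0$, then $q_n\to0$.

In particular, $\kappa=0$ whenever $q_n(\log J_n+\log\log n)\to0$.

**Theorem 1** *Assume (A1)–(A3), and let $\hat\theta$ be any selection rule.*

*(a) Let $W(\chi)$ have conditional law $N(0,\Gamma_{\hat\theta}(\chi))$ given $\mathcal S$. Then*
$$\limsup_{n}\int\rho\Big(\mathcal L\big(T_{\hat\theta}(\chi),\Gamma_{\hat\theta}(\chi)\big),\ \mathcal L\big(W(\chi),\Gamma_{\hat\theta}(\chi)\big)\Big)\,\nu(d\chi)\le\sqrt{2\kappa}.$$

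*(b) Suppose also that $\sup_\theta\|\Gamma_\theta(\chi)-\Sigma(\chi)\|_1\to0$ for $\nu$-almost every $\chi$. Then*
$$\limsup_n\int\rho\Big(\mathcal L\big(T_{\hat\theta}(\chi)\big),N(0,\Sigma(\chi))\Big)\,\nu(d\chi)\le\sqrt{2\kappa}.\tag{4.1}$$
*If $\mathcal X_0\sim\nu$ is independent of $\mathcal S$, the laws of $T_{\hat\theta}(\mathcal X_0)$ are tight, and each of their weak limit points $Q$ satisfies*
$$\mathrm{KL}(Q\,\|\,\gamma)\le\kappa,\qquad\gamma=\int N(0,\Sigma(\chi))\,\nu(d\chi).\tag{4.2}$$

*The same statements hold with $n_\theta$ in place of $\hat n_\theta$.*

When $\kappa=0$, (4.1) says that the Gaussian approximation holds uniformly in $\chi$ outside sets whose $\nu$-measure tends to zero. Part (a) needs no continuity of $r$ or of the conditional covariance. Neither part needs regular variation of the small ball probability, or a moment of order above two.

## 5. Bootstrap approximation

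Let $V_1,V_2,\dots$ be i.i.d. real variables, independent of the data, with a fixed law of mean zero and variance one. We use the wild bootstrap statistic
$$T^*_\theta(\chi)=\Big(\sum_ik_{\theta i}^2\Big)^{-1/2}\sum_ik_{\theta i}V_i\{\mathcal Y_i-\hat r_\theta(\chi)\}.$$
The selection of $\theta$ is not repeated in the bootstrap samples.

Fix $\alpha\in(0,1)$, and let $\hat z_\theta(\chi)$ be the $(1-\alpha)$-quantile of $\|T^*_\theta(\chi)\|$ given $\mathcal S$. The ball with centre $\hat r_\theta$ and radius $\hat z_\theta/\hat n_\theta^{1/2}$ has coverage indicator
$$I_\theta(\chi)=1\{\|T_\theta(\chi)\|\le\hat z_\theta(\chi)\}.$$
Coverage requires a nondegeneracy condition.

**(A4)** For $\nu$-almost every $\chi$, $\ \liminf_n\inf\{\operatorname{tr}\Gamma_{(j,h)}(\chi):(j,h)\in\Theta_n,\ \chi\in G_{nj}\}>0$.

**Theorem 2** *Assume (A1)–(A3).*

*(a) We have*
$$E\sup_\theta\int\rho\big(\mathcal L(T^*_\theta(\chi)\mid\mathcal S),N(0,\Gamma_\theta(\chi))\big)\,\nu(d\chi)\to0.$$

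*(b) Under (A4), every selection rule satisfies*
$$\limsup_n\int\mathrm{kl}\big(P\{I_{\hat\theta}(\chi)=1\},1-\alpha\big)\,\nu(d\chi)\le\kappa .\tag{5.1}$$
*If moreover $q_n\to0$, then*
$$\sup_{\theta\in\Theta_n}\mathrm{kl}\Big(\int I_\theta\,d\nu,\ 1-\alpha\Big)\le\kappa+o_P(1).\tag{5.2}$$

*(c) Part (b) remains true if $T_\theta$ is replaced by $T_\theta+e_\theta$ in the definition of $I_\theta$, provided $\sup_\theta\|e_\theta(\chi)\|\to0$ in $\nu\otimes P$-measure.*

For $\kappa=0$, (5.2) says that the proportion of points covered by the balls tends to $1-\alpha$, simultaneously for all candidates. Part (c) gives coverage of $r(\chi)$ itself when the normalized bias is uniformly negligible or can be corrected.

## 6. Data-driven bandwidths and semi-metrics

**Example 1.** Let $\nu$ be a point mass and $J_n=1$. If $a_n=b_n$, then $\kappa_n=0$, and Theorem 1 is a central limit theorem at a fixed point. More generally, $\kappa=0$ if $u_{b_n}/u_{a_n}\to1$ and $v_{b_n}/v_{a_n}\to1$. This is a condition of the type introduced by Anscombe (1952).

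**Example 2.** Let $\nu=\mu$ and $J_n=1$. Suppose that, in $\mu$-measure,
$$nv_{a_n}(\chi)\to\infty,\qquad F_\chi(2b_n)\log\log n\to0.\tag{6.1}$$
Then (A1) holds and $\kappa=0$. To see this, choose $\epsilon_n\to0$ so slowly that
$$G_n=\{\chi:nv_{a_n}(\chi)\ge1/\epsilon_n,\ F_\chi(2b_n)\log\log n\le\epsilon_n\}$$
has measure tending to one. The triangle inequality gives $q_n\le\epsilon_n/\log\log n$. Thus, under (A2), Theorem 1 covers cross-validation over the whole interval $[a_n,b_n]$.

The second condition in (6.1) is mild. Suppose $\mathcal X$ is Gaussian with infinite-dimensional support in a separable Banach space, and $d$ is the norm distance. Projection on $p$ linear functionals gives $F_\chi(t)\le C_pt^p$ for every $p$. It then suffices that $b_n\le(\log\log n)^{-\epsilon}$ for some $\epsilon>0$.

The condition also holds if, at almost every point, $F_\chi$ is regularly varying with positive index and $nF_\chi(b_n)b_n^{s}\to0$ for some $s>0$, as in the setting of FVV. In that case $F_\chi(2b_n)$ decreases at a polynomial rate in $n$.

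**Example 3.** Suppose a semi-metric is computed from the sample, for instance by principal components or partial least squares, and is stored in $B_n$ bits. It then belongs to a deterministic list with $\log J_n\le B_n\log2$. If the admissible list satisfies (A1) and (A2), it is enough that $q_n(B_n+\log\log n)\to0$. The responses may be used in computing the semi-metric.

We now turn to the bias. Let $J_n=1$, let $d$ and $K$ be fixed, and let $b_n\to0$. Write
$$D=d(\mathcal X,\chi),\qquad \bar d_h=E[Dk_h]/u_h.$$
The following conditions are imposed at $\nu$-almost every $\chi$, with constants that may depend on $\chi$.

**(B1)** $F_\chi(t)>0$ for $t>0$. For small $t$, the laws of $\mathcal Y$ given $D\le t$ form a tight, uniformly square integrable family. Their covariances converge in trace norm to $\Sigma(\chi)$ as $t\to0$.

**(B2)** For some $\varphi_\chi\in\mathcal H$, $\beta>0$ and $L<\infty$, and all small $s$,
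$$\|E[\mathcal Y-r(\chi)\mid D=s]-s\varphi_\chi\|\le Ls^{1+\beta}.$$

**(B3)** $K(1)>0$ and $nF_\chi(b_n)b_n^2=O(1)$. As $h\to0$, the ratios $E[Dk_h]/(hF_\chi(h))$, $u_h/F_\chi(h)$ and $v_h/F_\chi(h)$ have positive limits $M_{0\chi}$, $M_{1\chi}$ and $M_{2\chi}$.

Condition (B2) follows from (C2) of FVV, and the three limits exist under their (C5) and (C6).

**Corollary 1** *Assume (A1), (B1), (B2) and $\kappa=0$, and that $nF_\chi(b_n)b_n^{2+2\beta}\to0$ for $\nu$-almost every $\chi$. For every selection rule $\hat h$,*
$$n_{\hat h}^{1/2}\{\hat r_{\hat h}(\chi)-r(\chi)-\bar d_{\hat h}\varphi_\chi\}\xrightarrow{\mathcal L}N(0,\Sigma(\chi)),$$
*in the sense that the $\rho$-distance between the laws tends to zero in $\nu$-measure. If (B3) also holds, then in the same sense*
$$(nF_\chi(\hat h))^{1/2}\Big\{\hat r_{\hat h}(\chi)-r(\chi)-\hat h\frac{M_{0\chi}}{M_{1\chi}}\varphi_\chi\Big\}\xrightarrow{\mathcal L}N\Big(0,\frac{M_{2\chi}}{M_{1\chi}^2}\Sigma(\chi)\Big).$$

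The last display is the conclusion of Theorem 1 of FVV, now for an arbitrary data-driven bandwidth.

**Remark 1** The bound $nF_\chi(b_n)b_n^2=O(1)$ is imposed by Krebs (2019), but not in the discussion paper of FVV. It cannot simply be dropped from the last display. Take $\chi=0$, $K=1_{[0,1]}$, a real $\mathcal X\ge0$ with $F_0(t)=t/\log(1/t)$ near zero, and $\mathcal Y=\mathcal X+N(0,1)$. Then $M_{00}/M_{10}=1/2$, while $\bar d_h-h/2\sim h/(4\log(1/h))$. For $h=n^{-1/4}$ we have $nF_0(h)h^4\to0$, but $(nF_0(h))^{1/2}(\bar d_h-h/2)\to\infty$.

The bias can be removed by comparing two bandwidths; see Birke and Greger (2025) for related corrections. For a deterministic pilot bandwidth $g_n$, put
$$\hat d_h=\frac{\sum_ik_{hi}\,d(\mathcal X_i,\chi)}{\sum_ik_{hi}},\qquad\hat\varphi_\chi=\frac{\hat r_{g_n}(\chi)-\hat r_{b_n}(\chi)}{\hat d_{g_n}} .$$

**Corollary 2** *Assume (A1), (A3) and (B1)–(B3). Let $g_n\to0$, and suppose that $\Sigma(\chi)\ne0$ and $nF_\chi(b_n)g_n^2\to\infty$ for $\nu$-almost every $\chi$. Then Theorem 2(b) holds with $I_h$ replaced by the indicator of*
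$$\hat n_h^{1/2}\,\|\hat r_h(\chi)-\hat d_h\hat\varphi_\chi-r(\chi)\|\le\hat z_h(\chi).$$

## 7. Sharpness

The next result shows that the entropy bounds (4.2), (5.1) and (5.2) are attained. It also shows that the factor $\log\log n$ cannot be reduced, even when only the bandwidth is selected.

**Theorem 3** *Let $0<\kappa<\infty$, and let $\Sigma\ne0$ be a covariance operator. Take $J_n=1$, $K=1_{[0,1]}$, and $\mathcal Y\sim N(0,\Sigma)$ independent of $\mathcal X$. There exist a law $\mu$ on a subset of $\ell^2$, a sequence of sample sizes tending to infinity, and intervals $[a_n,b_n]$ with $b_n\to0$, such that the following hold along this sequence with $\nu=\mu$.*

*(a) Conditions (A1)–(A4) are satisfied, $\kappa_n\to\kappa$ and $q_n\log\log n\to\kappa$.*

*(b) A law $Q$ is the weak limit of $T_{\hat h}(\mathcal X_0)$ for some selection rule if and only if $\mathrm{KL}(Q\,\|\,N(0,\Sigma))\le\kappa$.*

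*(c) A number $p\in[0,1]$ is the limit of $P\{I_{\hat h}(\mathcal X_0)=1\}$ for some selection rule if and only if $\mathrm{kl}(p,1-\alpha)\le\kappa$.*

There is no bias in this model. Even so, when $\kappa\ge\log(1/\alpha)$, the choice of one global bandwidth can drive the coverage to zero.

**Remark 2** The exceptional set of points in Example 2 cannot be avoided. Take $K=1_{[0,1]}$ and a standard normal $\mathcal Y$ independent of $\mathcal X$. Fix $\chi$ with $nF_\chi(a_n)\to\infty$, $F_\chi(b_n)\to0$ and $F_\chi(a_n)/F_\chi(b_n)\to\varrho^2<1$. Conditioning on the covariates shows that $(T_{a_n},T_{b_n})$ converges to a standard normal pair with correlation $\varrho$. The rule that selects the larger coordinate therefore has a limit with positive mean.

So at a single point the condition of Example 1 is necessary in this model. For Brownian motion in $L^2[0,1]$ and $\chi=0$, one has $\log F_0(h)\sim-1/(8h^2)$ (Li and Shao, 2001). The failure can then occur with $a_n/b_n\to1$.

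## 8. Conclusions

Under (A1) and (A2), the effect of data-driven tuning on the error distribution is controlled by one number, $\kappa$. When it vanishes, the Gaussian approximation and the wild bootstrap can be used at most points as if the tuning had been fixed in advance.

There are two limitations. First, for wide bandwidth intervals the results hold in $\nu$-measure, and we do not decide whether cross-validation preserves normality at every prescribed point. Second, the target is the smoothed regression unless the bias is controlled. For infinite-dimensional covariates, the bias may dominate at the bandwidth that is best for prediction (Chowdhury and Chaudhuri, 2020).

## 9. Appendix: Proofs

Suprema over $h$ of jointly measurable functions are measurable after completion, by the measurable projection theorem. We use measurable versions without further comment.

### Two inequalities

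Let $Z_1,\dots,Z_n$ be i.i.d. Let $B_\chi$ be sets such that $1\{z\in B_\chi\}$ is jointly measurable. Put $\pi_\chi(z)=z$ for $z\in B_\chi$, and $\pi_\chi(z)=*$ otherwise, where $*$ is an extra symbol.

**Lemma 1** *Let $\nu'$ be a finite measure, $q>0$ and $0<p\le e^{-4}$. Suppose that $\nu'\{\chi:z\in B_\chi\}\le q$ for every $z$, and that $P(Z_1\in B_\chi)\le p$ for $\nu'$-almost every $\chi$. Put $q'=q\{1+5/\log(1/p)\}$. If $U_\chi$ is a bounded measurable function of $(\chi,\pi_\chi(Z_1),\dots,\pi_\chi(Z_n))$, then*
$$E\exp\Big[\frac1{q'}\int\{U_\chi-\log Ee^{U_\chi}\}\,\nu'(d\chi)\Big]\le1 .$$

**Proof.** We use the standard duality between entropy inequalities and inequalities of Hölder type (see Liu *et al.*, 2017).

First let $n=1$ and $\Phi(t)=t\log t-t+1$. Take a bounded $f=f(Z_1)\ge0$ with $Ef=1$, and set
$$f_\chi=E[f\mid\pi_\chi(Z_1)],\qquad s=P(Z_1\in B_\chi),\qquad w=E[f1_{B_\chi}]\in[0,1].$$
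Since $\Phi(t)\le(t-1)^2$,
$$E\Phi(f_\chi)=E[\Phi(f)1_{B_\chi}]+(1-s)\Phi\Big(\frac{1-w}{1-s}\Big)\le E[\Phi(f)1_{B_\chi}]+\frac{(w-s)^2}{1-s}.$$
If $s=0$, the last term vanishes. Otherwise, Jensen's inequality gives $E[\Phi(f)1_{B_\chi}]\ge s\Phi(w/s)$, and we claim that
$$s\Phi(w/s)\ge\tfrac14\log(1/p)\,(w-s)^2 .$$
For $w\le\sqrt p$, Taylor's formula at $s$ gives the lower bound $(w-s)^2/(2\sqrt p)$, and $\sqrt p\log(1/p)\le2$. For $w>\sqrt p$, the left side is at least $w\{\frac12\log(1/p)-1\}\ge\frac14w\log(1/p)$, and $w\ge(w-s)^2$. This proves the claim.

As $1/(1-s)\le5/4$, integration in $\chi$ yields
$$\int E\Phi(f_\chi)\,d\nu'\le\frac{q'}q\int E[\Phi(f)1_{B_\chi}]\,d\nu'\le q'E[f\log f].\tag{9.1}$$

Now put $g_\chi=U_\chi-\log Ee^{U_\chi}$, $\Xi=\int g_\chi\,d\nu'/q'$ and $f=e^\Xi/Ee^\Xi$. Since $Ee^{g_\chi}=1$, the entropy inequality gives $E[fg_\chi]=E[f_\chi g_\chi]\le E\Phi(f_\chi)$. By (9.1),
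$$\log Ee^\Xi=E[f\Xi]-E[f\log f]\le0.$$

For general $n$, let $U^{(i)}_\chi=\log E[e^{U_\chi}\mid Z_1,\dots,Z_i]$. Given $Z_1,\dots,Z_{i-1}$, the increment $U^{(i)}_\chi-U^{(i-1)}_\chi$ is a function of $\pi_\chi(Z_i)$ whose exponential has mean one. Apply the case $n=1$ conditionally, for $i=n,\dots,1$ in turn. $\square$

**Lemma 2** *Let $(\mathcal X_i,\xi_i)$ be i.i.d., with $\xi_i$ square integrable in a separable Hilbert space. Let $g_h$ be nondecreasing and right-continuous in $h$, with $0\le g_h\le G\le1$. For an absolute constant $C$,*
$$E\sup_h\Big\|\sum_{i=1}^n\{g_h(\mathcal X_i)\xi_i-E[g_h(\mathcal X_1)\xi_1]\}\Big\|\le C\big(nE[G^2(\mathcal X_1)\|\xi_1\|^2]\big)^{1/2}.$$

**Proof.** It suffices to treat finitely many values of $h$. By symmetrization, we may consider $R(h)=\sum_i\sigma_ig_h(\mathcal X_i)\xi_i$ with independent random signs $\sigma_i$.

Condition on the data, and put
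$$t(h)=\sum_ig_h^2(\mathcal X_i)\|\xi_i\|^2\le\tau:=\sum_iG^2(\mathcal X_i)\|\xi_i\|^2.$$
We may assume $\tau>0$. Monotonicity gives
$$E_\sigma\|R(h)-R(h')\|^4\le3\Big(\sum_i(g_h-g_{h'})^2(\mathcal X_i)\|\xi_i\|^2\Big)^2\le3|t(h)-t(h')|^2 .$$
At level $l\ge0$, group the indices by the value of $\lfloor2^lt(h)/\tau\rfloor$ and choose one representative per group. There are at most $2^l+1$ groups. For $l\ge1$, each representative is within $2^{1-l}\tau$, in terms of $t$, of its parent at level $l-1$. The expected largest increment at level $l$ is therefore at most $C\tau^{1/2}2^{-l/4}$, and level zero contributes at most $2\tau^{1/2}$. Sum over $l$ and use $E\tau^{1/2}\le(E\tau)^{1/2}$. $\square$

### Reduction to finitely many bandwidths

Assume (A1)–(A3), and take $n$ large. By Fubini's theorem and (A1), $q_n>0$. Put $\delta_n=q_n$ if $\kappa>0$, and $\delta_n=\kappa_n^{1/2}+1/n$ if $\kappa=0$. In both cases $\delta_n\to0$.

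Partition each interval $[a_{nj},b_{nj}]$ into *cells* according to the value of $\lfloor\{\lambda_j(h)-\lambda_j(a_{nj})\}/\delta_n\rfloor$. The function $\lambda_j$ is nondecreasing and right-continuous, so each cell $c$ is an interval containing its left endpoint. A subscript $c$ means evaluation at this endpoint, and $c(\theta)$ is the cell containing $\theta$.

The number of cells is $N_n\le J_n(1+\Lambda_n/\delta_n)$. If $\kappa>0$, then $q_n\log N_n\le\kappa_n+q_n\log(1/q_n)$. If $\kappa=0$, then $q_n\log N_n\le\kappa_n/\delta_n\le\kappa_n^{1/2}$. Hence, with $q_n'=q_n\{1+5/\log(1/p_n)\}$,
$$\limsup q_n'\log N_n\le\kappa.\tag{9.2}$$

For a cell $c$ belonging to the index $j$, let $k^+=\sup_{\theta\in c}k_\theta$, $u^+=Ek^+$ and $v^+=E(k^+)^2$. By monotone convergence,
$$\int\log\frac{1+n^2u^+v^+}{1+n^2u_cv_c}\,d\nu\le\delta_n .$$
Let $G_c$ be the part of $G_{nj}$ where the integrand is at most $\delta_n^{1/2}$. Markov's inequality gives $\min_c\nu(G_c)\to1$. On $G_c$ we have $nu_c\ge nv_c\to\infty$, and therefore
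$$1\le u^+/u_c\le1+\eta_n,\qquad1\le v^+/v_c\le1+\eta_n,\tag{9.3}$$
where $\eta_n=2(e^{\sqrt{\delta_n}}-1)\to0$.

A sequence of cells $c=c_n$, possibly along a subsequence of $n$, is *admissible at* $\chi$ if $\chi\in G_c$. A family $U_\theta(\chi)$ is *negligible* if, for $\nu$-almost every $\chi$, $\sup_{\theta\in c}|U_\theta(\chi)|\to0$ in probability along every admissible sequence.

**Lemma 3** *For $\nu$-almost every $\chi$ and every admissible sequence, the operators $\Gamma_c$ are relatively compact in trace norm, and $\rho(\mathcal L(T_c),N(0,\Gamma_c))\to0$. Moreover, the following families are negligible:*
$$\|\Gamma_\theta-\Gamma_{c(\theta)}\|_1,\qquad\|T_\theta-T_{c(\theta)}\|,\qquad\hat n_\theta/n_\theta-1,\qquad\rho\big(\mathcal L(T_\theta^*\mid\mathcal S),N(0,\Gamma_\theta)\big).$$

**Proof.** Fix $\chi$ satisfying (A2), and write $k,u,v$ for $k_c,u_c,v_c$. All suprema are over $\theta\in c$.

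We use the following central limit theorem (see Kundu *et al.*, 2000). Suppose that $\zeta_{ni}$ are centred and independent in each row, that $\sum_i\mathrm{Cov}(\zeta_{ni})\to\Gamma$ in trace norm, and that $\sum_iE[\|\zeta_{ni}\|^21\{\|\zeta_{ni}\|>\epsilon\}]\to0$ for every $\epsilon>0$. Then $\sum_i\zeta_{ni}$ converges in law to $N(0,\Gamma)$. In particular, $\Gamma\mapsto N(0,\Gamma)$ is weakly continuous.

*Population quantities.* Both $K_j$ and $K_j^2$ are mixtures of the indicators $1_{[0,s]}$, $s\le1$. So the laws of $\mathcal Y$ reweighted by $k_\theta/u_\theta$ or by $k_\theta^2/v_\theta$ are mixtures of the laws in (A2). They are therefore tight and uniformly square integrable. By monotone convergence, the same is true for the weight $(k^+)^2/v^+$. It follows that $r_\theta$ and $\Gamma_\theta$ stay in compact sets.

By Cauchy–Schwarz and (9.3),
$$\|r_\theta-r_c\|=\frac{\|E[(k_\theta-k)(\mathcal Y-r_c)]\|}{u_\theta}\le C\eta_n^{1/2}.\tag{9.4}$$
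Put $\xi=(\mathcal Y,1)\in\mathcal H\oplus\mathbb R$. Splitting at $\|\xi\|=R$, and letting first $n$ and then $R$ tend to infinity, gives
$$\Delta_n:=v^{-1}E[\{(k^+)^2-k^2\}\|\xi\|^2]\to0.\tag{9.5}$$
Let $\mathcal M_\theta=v^{-1}E[k_\theta^2\,\xi\otimes\xi]$ and $P_r(y,t)=y-tr$. The operator $\mathcal M_\theta-\mathcal M_c$ is positive, with trace at most $\Delta_n$. Since $\Gamma_\theta=(v/v_\theta)P_{r_\theta}\mathcal M_\theta P_{r_\theta}^*$, we obtain $\sup\|\Gamma_\theta-\Gamma_c\|_1\to0$.

*The estimator.* Chebyshev's inequality for $k$ and $k^+$, together with $k\le k_\theta\le k^+$, shows that
$$\sup\Big|\frac{\sum_ik_{\theta i}}{nu}-1\Big|+\sup\Big|\frac{\sum_ik_{\theta i}^2}{nv}-1\Big|\xrightarrow{P}0.\tag{9.6}$$
With (9.3), this proves the assertion about $\hat n_\theta/n_\theta$.

Let $A_\theta=(nv)^{-1/2}\sum_i\{k_{\theta i}\xi_i-E[k_\theta\xi]\}$, so that $A_c=O_P(1)$. Lemma 2 and the bound $(k^+-k)^2\le(k^+)^2-k^2$ give $E\sup\|A_\theta-A_c\|\le C\Delta_n^{1/2}$. Furthermore,
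$$T_\theta=\Big(\frac{nv}{\sum_ik_{\theta i}^2}\Big)^{1/2}P_{r_\theta}A_\theta .$$
Thus (9.4)–(9.6) imply $\sup\|T_\theta-P_{r_c}A_c\|\to0$ in probability.

The variable $P_{r_c}A_c=(nv)^{-1/2}\sum_ik_{ci}(\mathcal Y_i-r_c)$ is centred with covariance $\Gamma_c$. Its summands satisfy the Lindeberg condition, by uniform integrability and $nv\to\infty$. Passing to subsequences along which $\Gamma_c$ converges proves the Gaussian approximation. Since $u\ge v$, we also get $\sup\|\hat r_\theta-r_\theta\|=O_P((nv)^{-1/2})$.

*The bootstrap.* Let $\widehat{\mathcal M}_\theta=(nv)^{-1}\sum_ik_{\theta i}^2\,\xi_i\otimes\xi_i$. Positivity gives $E\sup\|\widehat{\mathcal M}_\theta-\widehat{\mathcal M}_c\|_1\le\Delta_n$.

Next, $\|\widehat{\mathcal M}_c-\mathcal M_c\|_1\to0$ in probability. Indeed, values of $\mathcal Y$ outside a suitable compact set contribute arbitrarily little in mean. On that set, the continuous map $y\mapsto(y,1)\otimes(y,1)$ can be approximated uniformly by a simple function. Each variable $(nv)^{-1}\sum_ik_{ci}^21\{\mathcal Y_i\in A\}$ has variance at most $1/(nv)$.

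Finally,
$$P\Big(\max_ik_i^+\|\xi_i\|>\epsilon\sqrt{nv}\Big)\le\frac{E[(k^+)^2\|\xi\|^21\{\|\xi\|>\epsilon\sqrt{nv}\}]}{\epsilon^2v}\to0 .$$
Write $T_\theta^*=\sum_iV_iw_{\theta i}$, where $w_{\theta i}=(\sum_lk_{\theta l}^2)^{-1/2}k_{\theta i}P_{\hat r_\theta}\xi_i$. The preceding bounds show that
$$\sup\Big\{\Big\|\sum_iw_{\theta i}\otimes w_{\theta i}-\Gamma_c\Big\|_1+\max_i\|w_{\theta i}\|\Big\}\xrightarrow{P}0 .$$
For deterministic vectors $w_i$, the Lindeberg sum is at most
$$\Big(\sum_i\|w_i\|^2\Big)E\big[V_1^21\{|V_1|\max_i\|w_i\|>\epsilon\}\big].$$
The central limit theorem therefore applies to every sequence of deterministic arrays for which the quantity in braces tends to zero and $\Gamma_c$ converges. Compactness gives the uniform assertion. $\square$

Call $U_{(j,h)}(\chi)$ *local* if it depends on the sample only through the observations with $d_j(\mathcal X_i,\chi)\le b_{nj}$. The quantities $T_\theta$, $\hat z_\theta$, $I_\theta$ and $\mathcal L(T_\theta^*\mid\mathcal S)$ are local, as are deterministic quantities.

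**Lemma 4** *Let $U_\theta(\chi)$ be local and jointly measurable, with $|U_\theta|\le B$ for a constant $B$.*

*(i) If $U_\theta$ is negligible, then $E\sup_\theta\int|U_\theta|\,d\nu\to0$.*

*(ii) Suppose that $U_\theta-U_{c(\theta)}$ is negligible, and put*
$$R_n=\sup_\theta\int\{U_\theta-\log Ee^{U_\theta}\}\,d\nu.$$
*Then $\limsup ER_n\le\kappa$. If $q_n\to0$, then also $R_n\le\kappa+o_P(1)$.*

**Proof.** For bounded local variables $O_c$, let $X_c=\int_{G_c}\{O_c-\log Ee^{O_c}\}\,d\nu$. Lemma 1, applied to the restriction of $\nu$ to $G_c$, gives $E\exp(\max_cX_c/q_n')\le N_n$. Consequently,
$$E\max_cX_c\le q_n'\log N_n,\qquad P\Big(\max_cX_c>q_n'\log N_n+\epsilon\Big)\le e^{-\epsilon/q_n'}.\tag{9.7}$$

For (i), put $\bar U_c=\sup_{\theta\in c}|U_\theta|$, and apply (9.7) to $O_c=L\bar U_c$ with $L>0$. Since $\log Ee^{L\bar U_c}\le Le^{LB}E\bar U_c$,
$$E\max_c\int_{G_c}\bar U_c\,d\nu\le\frac{q_n'\log N_n}{L}+e^{LB}\int\max_c\{1_{G_c}E\bar U_c\}\,d\nu .$$
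The last integral tends to zero by negligibility and dominated convergence. Use (9.2) and let $L\to\infty$. The complements of the sets $G_c$ contribute $o(1)$.

For (ii), note that
$$|\log Ee^{U_\theta}-\log Ee^{U_{c(\theta)}}|\le e^{2B}E|U_\theta-U_{c(\theta)}|.$$
By (i), the difference between $R_n$ and $\max_cX_c$, formed with $O_c=U_c$, tends to zero in mean. Now apply (9.2) and (9.7). $\square$

### Proofs of the main results

**Proof of Theorem 1.** The supremum defining $\rho$ can be taken over a countable family. We can therefore choose test functions $g_{n\chi}$, measurably in $\chi$, that attain the distance in (a) up to $1/n$. Put
$$\bar g_{n\chi}(\Gamma)=\int g_{n\chi}(z,\Gamma)\,N(0,\Gamma)(dz).$$
By Lemma 3, the deterministic family $Eg_{n\chi}(T_\theta,\Gamma_\theta)-\bar g_{n\chi}(\Gamma_\theta)$ is negligible, and Lemma 4(ii) applies to $U_\theta=t\,g_{n\chi}(T_\theta,\Gamma_\theta)$ for each $t>0$.

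Hoeffding's lemma gives $\log Ee^{U_\theta}\le EU_\theta+t^2/2$. Hence, simultaneously for all $\theta$,
$$t\int\{g_{n\chi}(T_\theta,\Gamma_\theta)-\bar g_{n\chi}(\Gamma_\theta)\}\,d\nu\le R_n+t^2/2+o(1).$$
Substitute $\hat\theta$ and take expectations. The upper limit in (a) is at most $\kappa/t+t/2$, and minimizing over $t$ proves (a). Inequality (4.1) follows from (a) and dominated convergence.

Next, apply Lemma 4 to $U_\theta=f(T_\theta)$, where $f$ is bounded and Lipschitz. With Lemma 3 and Jensen's inequality, this gives
$$\limsup Ef(T_{\hat\theta}(\mathcal X_0))\le\kappa+\int\log\Big(\int e^f\,dN(0,\Sigma(\chi))\Big)\nu(d\chi)\le\kappa+\log\int e^f\,d\gamma .\tag{9.8}$$
Choose a compact set $C$ with $\gamma(C)\ge1-e^{-L}$, and take $f(z)=L\min\{1,\operatorname{dist}(z,C)/\epsilon\}$. Then
$$\limsup P\{\operatorname{dist}(T_{\hat\theta}(\mathcal X_0),C)\ge\epsilon\}\le(\kappa+\log2)/L.$$
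As $L$ and $\epsilon$ are arbitrary, the laws are tight.

Any limit point satisfies $\int f\,dQ-\log\int e^f\,d\gamma\le\kappa$ by (9.8). The supremum of the left side over bounded Lipschitz $f$ equals $\mathrm{KL}(Q\,\|\,\gamma)$, by the Donsker–Varadhan formula. This proves (4.2).

Finally, $n_\theta^{1/2}(\hat r_\theta-r_\theta)-T_\theta$ is negligible by Lemma 3, so the same proof applies with $n_\theta$. $\square$

**Proof of Theorem 2.** Part (a) follows from Lemmas 3 and 4(i).

For (b), consider an admissible sequence, and pass to a subsequence along which $\Gamma_c\to\Gamma$. By (A4), $\Gamma\ne0$. The norm of an $N(0,\Gamma)$ variable then has a continuous distribution function, strictly increasing on $[0,\infty)$. Let $z$ be its $(1-\alpha)$-quantile.

Lemma 3 gives $\sup_{\theta\in c}|\hat z_\theta-z|\to0$ in probability. It follows that the families
$$I_\theta-I_{c(\theta)},\qquad EI_\theta-(1-\alpha),\qquad1\{|\,\|T_\theta\|-\hat z_\theta|\le\epsilon_n\}\tag{9.9}$$
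are negligible, for every deterministic $\epsilon_n\to0$.

Put $\psi(t)=\log\{\alpha+(1-\alpha)e^t\}$. The function $\mathrm{kl}(p,1-\alpha)=\sup_t\{tp-\psi(t)\}$ is continuous on $[0,1]$. By compactness, for each $\epsilon>0$ there is a finite set $\mathcal T$ such that
$$\mathrm{kl}(p,1-\alpha)\le\max_{t\in\mathcal T}\{tp-\psi(t)\}+\epsilon\qquad(0\le p\le1).$$
Let $t_n(\chi)\in\mathcal T$ attain this maximum at $p=P\{I_{\hat\theta}(\chi)=1\}$. Apply Lemma 4 to $U_\theta=t_n(\chi)I_\theta$, noting that $\log Ee^{U_\theta}-\psi(t_n(\chi))$ is negligible. Substituting $\hat\theta$ and taking expectations bounds the left side of (5.1) by $\kappa+\epsilon$.

For (5.2), apply the second assertion of Lemma 4(ii) to $U_\theta=tI_\theta$ for each $t\in\mathcal T$. In both cases let $\epsilon\to0$.

For (c), choose $\epsilon_n\to0$ such that $(\nu\otimes P)(\sup_\theta\|e_\theta\|>\epsilon_n)\to0$. Outside this event, the modified indicator $I_\theta'$ differs from $I_\theta$ only when the last indicator in (9.9) equals one. Lemma 4(i) gives $E\sup_\theta\int|I_\theta'-I_\theta|\,d\nu\to0$. The uniform continuity of $\mathrm{kl}(\cdot,1-\alpha)$ completes the proof. $\square$

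**Proof of Corollary 1.** Condition (B1) implies (A2). By (B2),
$$\|r_h-r(\chi)-\bar d_h\varphi_\chi\|\le Lh^{1+\beta}.\tag{9.10}$$
The conditional means given $D\le t$ tend to $r(\chi)$. The mixture representation in the proof of Lemma 3 therefore gives $\sup_h\|\Gamma_h-\Sigma(\chi)\|_1\to0$.

By Cauchy–Schwarz, $n_h\le nF_\chi(b_n)$. The first assertion now follows from Theorem 1(b) and (9.10).

Under (B3), uniformly in $h\le b_n$,
$$\frac{nF_\chi(h)}{n_h}\to\frac{M_{2\chi}}{M_{1\chi}^2},\qquad(nF_\chi(h))^{1/2}\Big|\bar d_h-h\frac{M_{0\chi}}{M_{1\chi}}\Big|\to0 .$$
Slutsky's lemma, applied along subsequences on which the first convergence holds $\nu$-almost everywhere, gives the second assertion. $\square$

**Proof of Corollary 2.** As above, (A2) holds, and so does (A4). Fix a point $\chi$ satisfying the assumptions, and consider the $n$ for which $\chi\in G_n$. Then $nF_\chi(a_n)\to\infty$.

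If $\mathbb G_n$ is the uniform empirical distribution function and $ns_n\to\infty$, then $\sup_{s\ge s_n}|\mathbb G_n(s)/s-1|\to0$ in probability (Wellner, 1978). Let $\hat F$ be the empirical distribution function of the distances to $\chi$. Taking $s_n=\epsilon F_\chi(a_n)$, and using monotonicity below $s_n$, we obtain
$$\sup_{h\ge a_n}\sup_{t\le h}|\hat F(t)-F_\chi(t)|/F_\chi(h)\xrightarrow{P}0 .$$
The functions $K(s)$ and $sK(s)$ have bounded variation, and $u_h\ge K(1)F_\chi(h)$. Integration by parts gives $\sup_{h\ge a_n}|\hat d_h-\bar d_h|/h\to0$ in probability.

The assumptions imply $b_n/g_n\to0$. For $h=b_n$ and $h=g_n$, a second moment bound gives
$$\hat r_h-r_h=O_P((nF_\chi(h))^{-1/2})=o_P(g_n).$$
Since $\bar d_{g_n}/g_n\to M_{0\chi}/M_{1\chi}>0$, (9.10) shows that $\hat\varphi_\chi\to\varphi_\chi$ in probability. Hence $r_h-r(\chi)-\hat d_h\hat\varphi_\chi=o_P(b_n)$, uniformly on $[a_n,b_n]$.

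Also $\hat n_h\le n\hat F(b_n)=O_P(b_n^{-2})$. Theorem 2(c) therefore applies with $e_h=\hat n_h^{1/2}\{r_h-r(\chi)-\hat d_h\hat\varphi_\chi\}$. $\square$

**Proof of Theorem 3.** *The design.* Choose an integer $m_1$ such that $m\le e^{\kappa m}$ for all $m\ge m_1$. Define recursively
$$L_j=\lceil e^{\kappa m_j}\rceil,\qquad R_j=L_j^2,\qquad n_j=R_j^{L_j+2},\qquad m_{j+1}=m_jn_j^2 .$$
Let $\mu$ be uniform on $[0,1)$. Divide this interval into $m_j$ equal *blocks of level* $j$.

At the left end of each such block, mark consecutive *shells* $l=1,\dots,L_j$, so that the first $l$ shells have total length $R_j^l/n_j$. All shells of a block together have length $R_j^{-2}<1/m_j$. Each shell is a union of blocks of level $j+1$. The remaining points are the *leaves of level* $j$.

For each $j$, take orthonormal vectors $g_j$, $e_{j,A}$ and $f_{j,A'}$ in $\ell^2$, with different levels mutually orthogonal. Here $A$ ranges over blocks of level $j$, and $A'$ over blocks of level $j+1$. For $x\in A'\subset A$, set
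$$\Psi_j(x)=2e_{j,A}+\begin{cases}f_{j,A'}&\text{if $x$ is a leaf},\\ \sqrt{l/(2L_j)}\,g_j&\text{if $x$ is in shell }l.\end{cases}$$
Then $\|\Psi_j(x)-\Psi_j(x')\|^2\le10$. Choose positive $c_j\downarrow0$ with $10\sum_{i>j}c_i^2<c_j^2/(4L_j)$. We identify $[0,1)$ with its image under the injective map $\sum_jc_j\Psi_j$, and let $d$ be the induced distance.

From now on take $n=n_j$, and drop $j$ from $m,L,R,c$. Let $\chi\in A'\subset A$ be a leaf. The maps $\Psi_i$, $i<j$, are constant on $A$. Therefore $d^2(x,\chi)/c^2$ is:

- less than $1/(4L)$ on $A'$;
- in $[1+l/(2L),\,1+(2l+1)/(4L))$ on shell $l$ of $A$;
- at least $2$ elsewhere.

Put $h_l=c\{1+(2l+1)/(4L)\}^{1/2}<\sqrt2\,c$. The ball with centre $\chi$ and radius $h_l$ is then the union of $A'$ and the first $l$ shells of $A$.

*Part (a).* Take $a_n=h_1$ and $b_n=h_L$, and let $G_n$ be the set of leaves. Then $\mu(G_n)=1-mR^{-2}\to1$. On $G_n$,
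$$R\le nF_\chi(a_n)\le R+1,\qquad R^L\le nF_\chi(b_n)\le R^L+1 .$$
So (A1) holds, and $L\le\Lambda_n\le\log(1+n^2)$ for large $j$.

Points in different blocks are at distance at least $\sqrt8\,c$, while a shell point is within $b_n$ of every leaf of its block. Thus $q_n=1/m-R^{-2}\sim1/m$. Since $\log\log n\sim\log L\sim\kappa m$, the limits in (a) follow. Every ball has positive mass, so $r_h=0$ and $\Gamma_h=\Sigma$. Conditions (A2) and (A4) are then immediate.

*Part (b).* Necessity is (4.2). For sufficiency, note that all shells contain observations, except on an event of probability at most $mLe^{-R}\to0$.

Let $Z_{A,l}$ be the sum of the responses in shell $l$ of $A$, divided by the square root of their number $N_{A,l}$. For an empty shell, use an independent $N(0,\Sigma)$ variable instead. The $Z_{A,l}$ are i.i.d. $N(0,\Sigma)$.

Let $T_{A,l}$ be the corresponding normalized sum over the first $l$ shells. Given the covariates, and when no shell is empty,
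$$E\|T_{A,l}-Z_{A,l}\|^2=2\operatorname{tr}\Sigma\,\Big\{1-\Big(\frac{N_{A,l}}{\sum_{i\le l}N_{A,i}}\Big)^{1/2}\Big\}\le2\operatorname{tr}\Sigma\ \frac{\sum_{i<l}N_{A,i}}{\sum_{i\le l}N_{A,i}} .$$
The last ratio has expectation at most $1/R$. As $mL/R\to0$, we get $\max_{A,l}\|T_{A,l}-Z_{A,l}\|\to0$ in probability.

If $\chi\in A'\subset A$ is a leaf and $A'$ contains no observation, then $T_{h_l}(\chi)=T_{A,l}$ for all $l$. The other points $\chi$ have total mass at most $mR^{-2}+n/m_{j+1}\to0$. Consequently,
$$\max_l\rho\big(\mathcal L(T_{h_l}(\mathcal X_0)\mid\mathcal S),\ Q_l\big)\xrightarrow{P}0,\qquad Q_l=\frac1m\sum_A\delta_{Z_{A,l}} .\tag{9.11}$$

Let $\gamma=N(0,\Sigma)$, and suppose $\mathrm{KL}(Q\,\|\,\gamma)\le\kappa$. Any open $\rho$-ball $\mathcal O$ around $Q$ contains $(1-\eta)Q+\eta\gamma$ for some $\eta>0$. By convexity, this law has relative entropy at most $(1-\eta)\kappa$. Sanov's lower bound (Dembo and Zeitouni, 1998, Theorem 6.2.10) states that
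$$\liminf m^{-1}\log P(Q_1\in\mathcal O)\ge-\inf_{Q'\in\mathcal O}\mathrm{KL}(Q'\,\|\,\gamma).$$
The measures $Q_1,\dots,Q_L$ are independent. For large $j$, the probability that none belongs to $\mathcal O$ is therefore at most
$$\exp\{-Le^{-(1-\eta/2)\kappa m}\}\le\exp\{-e^{\eta\kappa m/2}\}\to0 .$$
Let $\hat h$ be the first $h_l$ minimizing $\rho(\mathcal L(T_{h_l}(\mathcal X_0)\mid\mathcal S),Q)$. By (9.11), $T_{\hat h}(\mathcal X_0)$ converges in law to $Q$.

*Part (c).* Necessity follows from (5.1) and the convexity of $\mathrm{kl}$.

For sufficiency, let $B$ be the centred ball with $\gamma(B)=1-\alpha$, and let $z$ be its radius. The law
$$Q=p\,\gamma(\cdot\mid B)+(1-p)\,\gamma(\cdot\mid B^c)$$
has relative entropy $\mathrm{kl}(p,1-\alpha)$ with respect to $\gamma$, and gives no mass to the boundary of $B$. Use the rule from (b) for this $Q$.

As in the proof of Theorem 2, the family $\min\{1,|\hat z_h-z|\}$ is negligible. Lemma 4(i) gives $\hat z_{\hat h}(\mathcal X_0)\to z$ in probability. The coverage therefore tends to $Q(B)=p$. $\square$
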